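# How Far Interlacing Determines the Zeros and Stationary Points of Sturm-Liouville Eigenfunctions and Slow Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeros of a Sturm-Liouville eigenfunction interlace with those of every higher eigenfunction and, for zero potential, with its own stationary points. We determine how far these rules describe the configurations that actually occur.

They are the only constraints on the zeros of up to four eigenfunctions, and on the zeros and stationary points of up to three. Both numbers are optimal. In particular, we give an interlacing order of 43 zeros of five functions that no Sturm-Liouville equation produces, whatever the coefficients, the boundary conditions and the distances between the points. Moreover, for every $k$ there is an impossible order in which any $k$ of the functions can be realized together. Hence no rule involving a bounded number of eigenfunctions completes the interlacing theorems.

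The question comes from Slow Feature Analysis (SFA), for which Richthofer and Wiskott proved the interlacing of zeros and stationary points in the singular case. All our realizations exist both as regular SFA problems and as open-space problems that satisfy their natural conditions.

## 1 Introduction

Slow Feature Analysis extracts slowly varying, uncorrelated features from a time series. For statistically independent sources, its ideal outputs are products of *harmonics*, which are eigenfunctions of a Sturm-Liouville problem with zero potential [2]. The coefficients of that problem are statistics of the input and are usually unknown. Properties that hold for all coefficients are therefore of particular value. Richthofer and Wiskott [1, Theorem 1] proved that the zeros and stationary points of each harmonic alternate, also in the singular case. Different harmonics are related by Sturm's comparison theorem.

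Our goal is to find out how far these statements can be improved. After fixing notation, we show in Section 2 that the mere order of zeros forces inequalities between eigenvalues. In Section 3 we combine these into interlacing patterns that never occur. Section 4 proves that no such patterns exist with fewer harmonics. Section 5 rules out any complete criterion of bounded size.

### 1.1 Harmonics of a Single Source

Let the density $p$ and the dynamics $K$ be continuous and positive on an open, possibly unbounded interval. The SFA problem is
$$(pKg')'+\lambda pg=0,\qquad pKg'\to0\ \text{ at both ends}.$$
Its harmonics are the eigenfunctions in $L^2(p)$ with positive eigenvalue below the essential spectrum. We use two standard facts about this self-adjoint problem ([1, Lemma 1 and Theorem 2], [3, Chapter 10]). The $n$th harmonic has exactly $n$ zeros, and the Wronskian of two harmonics tends to zero at both ends.

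With $\ell=1/(pK)$ and $z=-pKg'$, the equation is the case $q=0$ of the general Sturm-Liouville system
$$g'=-\ell z,\qquad z'=(\lambda p-q)g. \tag{1}$$
For nontrivial solutions $g_i$ with parameters $\lambda_i$, put $m_i=z_i/g_i$ and $W_{ij}=g_iz_j-g_jz_i=g_ig_j(m_j-m_i)$. Then
$$m_i'=\lambda_ip-q+\ell m_i^2,\qquad W_{ij}'=(\lambda_j-\lambda_i)\,p\,g_ig_j. \tag{2}$$
Subscripts only order the solutions by increasing $\lambda$. They need not count zeros.

We call $g$ *rising* where $m<0$, so that $|g|$ increases, and *falling* where $m>0$. For $q=0$ and $\lambda>0$, the function $m$ increases from $-\infty$ to $\infty$ between consecutive zeros. A harmonic first falls, then has zeros $Z$ and stationary points $S$ in the order $ZSZ\cdots SZ$, and finally rises. This is the interlacing theorem of [1].

We also use *division by $g_0$*. Where $g_0\ne0$, the pair $(g_i/g_0,\,W_{0i})$ solves (1) with coefficients $pg_0^2$ and $\ell/g_0^2$, zero potential and parameter $\lambda_i-\lambda_0$. The quotient rises exactly where $m_i<m_0$.

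### 1.2 Patterns of Zeros and Stationary Points

**Definition 1 (patterns).** A *nodal pattern* of size $k$ is a list of $k$ disjoint, finite, nonempty sets $X_i\subset\mathbb R$. The *cells* of $X_i$ are the components of its complement. The pattern *interlaces* if, for $i<j$, no cell of $X_i$ lies in a cell of $X_j$.

In a *full pattern*, each $X_i$ has an odd number of points, labelled $Z_i,S_i,\dots,S_i,Z_i$. Its cells have the alternating types falling, rising, …, rising. The pattern *interlaces* if, for $i<j$, no cell of $X_i$ lies in a cell of $X_j$ of the same type.

A pattern is *realizable* if one SFA problem has harmonics $g_i$, with increasing eigenvalues, such that $X_i$ is exactly the set of zeros of $g_i$. For a full pattern, $X_i$ is the set of zeros and stationary points.

Reading the points from left to right gives the *word* of a pattern. In a nodal word we write $i$ for a point of $X_i$.

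**Lemma 1 (classical comparison).**

1. *Every realizable pattern interlaces.*
2. *Let $s<t$ be consecutive zeros of $g_ig_j$, where only $g_i$ vanishes at $s$ and only $g_j$ vanishes at $t$. Then $W_{ij}\neq0$ on $[s,t]$ and $m_i<m_j$ on $(s,t)$. This holds for any $q$ and either order of $\lambda_i,\lambda_j$.*

*Proof of Lemma 1.* Suppose a cell of $g_i$ violates interlacing with respect to $g_j$, where $i<j$. Take both functions positive on it, so that $W_{ij}$ strictly increases. At the left end, $W_{ij}$ equals $-g_jz_i\ge0$ (a zero), $g_iz_j\ge0$ (a stationary point) or $0$ (the boundary). Likewise $W_{ij}\le0$ at the right end, a contradiction.

For Statement 2, take both functions positive on $(s,t)$. Then $W_{ij}(s)=-g_jz_i>0$ and $W_{ij}(t)=g_iz_j>0$, and $W_{ij}$ is monotone in between. ∎

## 2 Eigenvalue Inequalities from the Order of Zeros

Known refinements of Sturm's theorem count zeros of linear combinations [4] or of Wronskians [5]. We need information on the size of the eigenvalues instead. The first lemma combines three standard devices: a product supersolution, a Hardy-type bound for strings [6], and Lyapunov's inequality.

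**Lemma 2 (opposite monotonicity forces large eigenvalues).** *Let $q=0$ and $0<\lambda_1<\lambda_2<\lambda_3$. Suppose that on a compact interval $J$ one of $g_1,g_2$ rises and the other falls. If $g_3$ has $k+1\ge2$ zeros in $J$, then*
$$\lambda_3>\lambda_1+\lambda_2\qquad\text{and}\qquad\lambda_3>k^2\lambda_1 .$$

*Proof of Lemma 2.* Between consecutive zeros of $g_3$, the function $F=m_3-m_1-m_2$ runs from $-\infty$ to $\infty$. By (2),
$$F'=(\lambda_3-\lambda_1-\lambda_2)p+2\ell m_1m_2+\ell(m_1+m_2+m_3)F .$$
Since $m_1m_2<0$, the assumption $\lambda_3\le\lambda_1+\lambda_2$ would keep $F$ negative. This proves the first inequality.

Put $P=\int_Jp$ and $\Lambda=\int_J\ell$, and let $s_0$ bisect the integral of $\ell$. The falling solution satisfies $m'\ge\lambda_1p$ and $(1/m)'\le-\ell$, so
$$\lambda_1\int_{J\cap\{s<s_0\}}p\;<\;m(s_0)\;<\;2/\Lambda .$$
The rising solution gives the same bound to the right of $s_0$. Thus $\lambda_1P\Lambda<4$.

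The interval $J$ contains $2k$ stretches between a zero of $g_3$ and an adjacent stationary point. On each of them, $\max|z_3|\le\lambda_3\max|g_3|\int p$ and $\max|g_3|\le\max|z_3|\int\ell$, whence $\lambda_3\int p\int\ell\ge1$. By Cauchy-Schwarz, $\lambda_3P\Lambda\ge4k^2$. ∎

The second lemma points in the opposite direction. The cross-ratio of four solutions of a single Riccati equation is constant. We use its drift when the parameters differ.

**Lemma 3 (a persistent cyclic order forces small eigenvalues).** *Let $q=0$ and $0<\lambda_1<\lambda_2<\lambda_3<\lambda_4$. If on some interval the zeros of $g_1,\dots,g_4$ form the word*
$$C=2413\;2413\;2413\;241,$$
*then $\lambda_3<\lambda_1+\lambda_2$ or $\lambda_4<16\lambda_2$.*

*Proof of Lemma 3.* Assume $\lambda_3\ge\lambda_1+\lambda_2$ and $\lambda_4\ge16\lambda_2$. Let $J$ be the closed interval from the first 1 to the last 2 of $C$. Every pair of letters alternates on an interval containing $J$. By Lemma 1, none of the six Wronskians vanishes on $J$, and just after its left end
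$$m_1<m_4<m_2<m_3. \tag{3}$$

*Step 1: the cross-ratio.* Include the solution $g_0=1$ with $\lambda_0=0$. Put $x_i=W_{1i}/W_{i2}$ and, for $i\in\{0,3\}$,
$$u_i=\frac{x_i}{x_i-x_4}=\frac{(m_i-m_1)(m_2-m_4)}{(m_2-m_1)(m_i-m_4)} .$$
By (3) and the nonvanishing of the Wronskians, $0<u_3<1$ and $\omega:=W_{12}x_4>0$ throughout $J$. From (2) and the identity $g_iW_{12}=g_2W_{1i}+g_1W_{i2}$ we obtain
$$x_i'=\frac{p}{W_{12}}(g_1+x_ig_2)\big[(\lambda_i-\lambda_1)g_1+(\lambda_i-\lambda_2)x_ig_2\big].$$
With $A=g_1\sqrt{p/\omega}$, $B=-x_4g_2\sqrt{p/\omega}$ and $\xi=-x_i/x_4$, this reads
$$\frac{x_i'}{x_4}=(A+\xi B)\big[(\lambda_i-\lambda_1)A+(\lambda_i-\lambda_2)\xi B\big].$$
The case $i=4$ has $\xi=-1$. Insert these expressions into $-\xi'=x_i'/x_4+\xi x_4'/x_4$ and use $u_i=\xi/(1+\xi)$. Wherever $u_i$ is finite, we get
$$-u_i'=(\lambda_i-\lambda_1)A^2(1-u_i)+(\lambda_i-\lambda_2)B^2u_i+(\lambda_4-\lambda_i)(A-B)^2u_i(1-u_i). \tag{4}$$

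*Step 2: an upper bound.* Put
$$E=\min(|A|,|B|),\qquad h(u)=\lambda_1(1-u)+\lambda_2u,\qquad G=\int_0^1\frac{du}{h(u)} .$$
Since $\lambda_3\ge\lambda_1+\lambda_2$, equation (4) gives $-u_3'\ge E^2h(1-u_3)$. Therefore
$$\int_JE^2\le G. \tag{5}$$

*Step 3: $u_0$ traverses $(0,1)$ twice.* The function $u_0$ equals $0$ exactly at the stationary points of $g_1$, where $u_0'=\lambda_1A^2>0$. It equals $1$ exactly at those of $g_2$.

Let $\sigma_1,\sigma_2\in J$ be the stationary points following the first two zeros of $g_1$. After each of them $u_0$ enters $(0,1)$, and it can leave only through $1$. After $\sigma_1$ it must leave before $\sigma_2$. After $\sigma_2$ it leaves within $J$, because the stationary point of $g_2$ between its third and fourth zero lies to the right of $\sigma_2$. Indeed, if $\sigma_2$ comes after the third zero of $g_2$, Lemma 1 gives $m_2(\sigma_2)<m_1(\sigma_2)=0$.

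*Step 4: a lower bound for each traversal.* Put $D=|A-B|$, $v(u)=\lambda_4u(1-u)$ and $f=1/h-1/v$. By (4), $u_0'\le h(E+D)^2-vD^2$ during a traversal. Where $f>0$, Cauchy-Schwarz gives
$$h\,(E+D)^2\le h\,(f+1/v)(E^2/f+vD^2)=E^2/f+vD^2 .$$
Hence $f_+(u_0)\,u_0'\le E^2$, and each traversal contributes at least $\int_0^1f_+\,du$ to $\int_J E^2$.

Let $\kappa=\lambda_2/\lambda_1$ and substitute $u=(\kappa^\tau-1)/(\kappa-1)$, so that $du/h=G\,d\tau$. Convexity gives $u\le\tau$, and $\log\kappa\ge1-1/\kappa$ gives $\kappa u\ge\tau$. Thus
$$\frac hv=\frac{\lambda_2}{\lambda_4}\Big(\frac1{\kappa u}+\frac1{1-u}\Big)\le\frac1{16}\Big(\frac1\tau+\frac1{1-\tau}\Big).$$
Integration over $0.1\le\tau\le0.9$ yields
$$\int_0^1f_+\,du\ge G\big(0.8-\tfrac18\log9\big)>0.52\,G.$$
Two traversals contradict (5). ∎

Both lemmas have versions that involve zeros only.

**Corollary 1 (rules for arbitrary potential).** *Let $q$ be continuous, let $\lambda_0<\lambda_1<\dots$, and put $\mu_i=\lambda_i-\lambda_0$.*

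1. *Suppose that between two consecutive zeros of $g_0$ there is exactly one zero of $g_1$ and exactly one of $g_2$. If $g_3$ has $k+1\ge2$ zeros strictly between these two, then $\mu_3>\mu_1+\mu_2$ and $\mu_3>k^2\mu_1$.*
2. *If the zeros of $g_1,\dots,g_4$ form $C$ on an interval where $g_0\ne0$, then $\mu_3<\mu_1+\mu_2$ or $\mu_4<16\mu_2$. In either case $\mu_3<16\mu_2$.*

*Proof of Corollary 1.* Divide by $g_0$ and apply Lemma 2 or Lemma 3. In Statement 1, Lemma 1 shows that $m_1-m_0$ and $m_2-m_0$ have opposite signs between the two zeros. ∎

## 3 Interlacing Patterns That Never Occur

The inequalities of Section 2 concern the same eigenvalues wherever on the line they arise. Separate parts of a pattern can therefore contradict each other.

**Theorem 1 (interlacing is not sufficient).**

1. *The following nodal word of size five interlaces:*
$$43\;\;C\;\;0\;\;3\,44444\,2\,1\;\;0\;\;34\,2\,343\,1\;\;0\;\;24312434. \tag{6}$$
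*It is not the word of zeros of solutions with $\lambda_0<\dots<\lambda_4$ of any system (1) with continuous $p,\ell>0$ and $q$.*
2. *Take the nodal word*
$$43\;\;C\;\;343\;\;2\;\;44444\;\;34 \tag{7}$$
*and insert $S_i$ immediately after each occurrence of $i$ except the last. The resulting full pattern of size four interlaces and is not realizable.*

*Remark.* Pattern (6) concerns the harmonics number 3, 7, 8, 10 and 15. Pattern (7) concerns the harmonics number 4, 5, 7 and 12.

*Proof of Theorem 1.* A nodal word interlaces if every $j>i$ occurs before the first $i$, between consecutive $i$'s, and after the last $i$. Both words satisfy this by inspection.

In (6), apply Statement 1 of Corollary 1 between the first two 0's to the letters $0,2,3,4$. This gives $\mu_4>16\mu_2$. Between the last two 0's, the letters $0,1,2,3$ give $\mu_3>\mu_1+\mu_2$. The factor $C$ now contradicts Statement 2 of the corollary.

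For the full pattern, let $i<j$. Every falling cell of $i$ contains a zero of $j$, and so does its last rising cell. Every other rising cell of $i$ lies in a falling cell of $j$. So the pattern interlaces.

In a realization, $g_1$ rises and $g_2$ falls along the factor $343$. Also $g_2$ rises and $g_3$ falls along $44444$. Lemma 2 gives $\lambda_3>\lambda_1+\lambda_2$ and $\lambda_4>16\lambda_2$, contradicting Lemma 3. ∎

**Corollary 2 (the slowest $n$ harmonics).** *For every $n\ge15$ there is an interlacing, non-realizable nodal pattern with $|X_i|=i$ for $i=1,\dots,n$.*

*Proof of Corollary 2.* We add the missing cardinalities to (6). Let $X,Y$ be consecutive members with $|Y|\ge|X|+2$, allowing $X=\emptyset$ below the lowest member. Let $y$ be the first point of $Y$ whose successor in $X\cup Y$ is again in $Y$. Take the points of $Y$ up to $y$ and those of $X$ beyond $y$, and shift them slightly to the right. The new set has $|X|+1$ points.

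Up to the shift, each of its cells contains a cell of $X$, or a cell of $Y$ together with its right endpoint. So it meets $Y$ and all higher members. Each cell of $X$ or of a lower member contains a new point, whether it lies left of $y$, contains $y$, or lies right of $y$. Thus interlacing is preserved.

To add a member on top, shift the top set slightly to the left and append one point far to the right. ∎

## 4 Realization of Interlacing Patterns

Inverse nodal theory mainly asks whether given nodes determine a coefficient [7]. On the existence side, the nodes of one eigenfunction can be prescribed freely, see for example [8]. Gladwell [9] treats prescribed pairs of modes of a spring-mass system. For two orthogonal polynomials, converses of interlacing are due to Wendroff [10] and Beardon [11]. We know of no earlier converse for three or more eigenfunctions.

**Theorem 2 (interlacing is sufficient for few harmonics).** *Every interlacing nodal pattern of size at most four, and every interlacing full pattern of size at most three, is realizable with smooth $p$ and $K$. The problem can be chosen regular on any bounded open interval containing the points. It can also be chosen on $\mathbb R$, with $p$ Gaussian and $K$ constant near both ends.*

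*Remarks.* By Theorem 1, both sizes are optimal. The problems on $\mathbb R$ satisfy the natural conditions of [1], in particular $|p'|/p\to\infty$. For a full pattern whose fastest harmonic has $n$ zeros, the construction gives $\lambda_3/\lambda_1=O(n^2)$. By Lemma 2, this order cannot be improved in general.

We first work with degenerate coefficients, in the manner of Stieltjes' beaded strings [6]. A *chain* is a system (1) made of finitely many unit intervals. On each, $(p,\ell,q)$ equals $(t,0,0)$, $(0,t,0)$ or $(0,0,-c)$, with $t>0$ and $c\in\mathbb R$. These pieces act on $m\in\mathbb R\cup\{\infty\}$ by the *moves*
$$M_t:\ m\mapsto m+\lambda t,\qquad L_t:\ \tfrac1m\mapsto\tfrac1m-t,\qquad Q_c:\ m\mapsto m+c .$$
We write moves in the order of application and call $(m_i)$ the *state*. For $c$ different from all $m_i$, the composite $T_c=Q_{1-c}L_1Q_1$ maps $m$ to $1/(c-m)$. It produces one zero for each $i$ with $m_i>c$, in decreasing order of $m_i$, and no others.

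A chain beginning with an $M$ *solves* a nodal pattern if, for some increasing parameters $\lambda_i$, all $m_i$ start and end at $0$, and the zeros are isolated and form the word of the pattern. For a full pattern we include the interior stationary points, require $\lambda_1>0$, and allow no move $Q$.

**Lemma 4 (from chains to SFA problems).** *Suppose a chain solves a pattern. Under $L^1$-small changes of the coefficients, the $\lambda_i$ have nearby Neumann eigenvalues whose eigenfunctions have their zeros near the original ones. The pattern is realizable in both forms stated in Theorem 2.*

The proof is a perturbation argument and is given in the Appendix. Any interlacing pattern can be enlarged by adding a sufficiently dense set on top. It therefore suffices to solve nodal patterns of size four and full patterns of size three.

*Proof of Theorem 2 for nodal patterns.* By interlacing, the word has the form $4B_14B_2\cdots4B_r4$. Each block $B_\nu$ consists of distinct letters from $\{1,2,3\}$ and may be empty.

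*The three slow letters.* Take $\lambda_i=i$ and begin with $M_1$. We produce each block by a pair $M_tT_c$, and maintain two properties after each block:

* (a) $m_i>m_j$ exactly if the latest occurrence of $i$ precedes that of $j$. Here we regard the word as preceded by $321$.
* (b) If the order is *inverted*, that is $m_3<m_2<m_1$, the chain so far can be chosen to give $\rho=(m_1-m_2)/(m_2-m_3)$ any prescribed positive value.

Both hold after $M_1$. The move $M_t$ must bring the letters of the next block to the top in the right order, and keep the relative order of the others. Suppose this requires $j$ to pass $i$. By (a), $i$ does not occur between two consecutive $j$'s, so $i<j$ by interlacing.

As $t$ grows, the order of the $m_i$, read from the bottom, advances along one of the sequences
$$321\to312\to132\to123,\qquad 321\to231\to213\to123 .$$
From the inverted order it follows the first if $\rho<1$ and the second if $\rho>1$, and (b) lets us choose. Thus every order obtainable by larger letters passing smaller ones is attained for some $t>0$. A move $T_c$, with $c$ separating the block from the other letters, then produces the block and restores (a).

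To prove (b), suppose the new order is inverted. If the block has one or two letters, $c$ ranges between two adjacent $m_i$. The new $\rho$ tends to $0$ at one end of this range and to $\infty$ at the other.

If the block has zero or three letters, the order was already inverted before $M_t$, so $\rho$ could be prescribed there. We take $t$ small. Then $T_c$ multiplies $\rho$ by $(c-m_3)/(c-m_1)$, which ranges over $(1,\infty)$ or $(0,1)$, respectively. Again every value is attained.

The last occurrences of the slow letters come in the order $1,2,3$, so the final order is inverted. Choose $\rho=1$. A last move $M$ makes the three values coincide, and a move $Q$ takes them to $0$. After merging the first two moves, the chain has one $M$ for each letter 4.

*The fast letter.* Let $\lambda_4=R$, and replace each $M_t$ by $M_{t/2}L_\delta M_{t/2}$ with
$$\delta=\frac1{Rt/2+x}+\frac1{Rt/2-x'} .$$
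For large $R$, this carries $m_4$ from its current value $x$ to a prescribed value $x'$ through exactly one zero. Before $T_c$ we choose $x'=c-1$, so that $T_c$ produces no 4 and leaves $m_4=1$. At the end we choose $x'$ so that the last $Q$ gives $m_4=0$.

All $\delta$ are $O(1/R)$. By the first assertion of Lemma 4, the slow letters keep their word, at slightly shifted eigenvalues, when $R$ is large. The new chain solves the pattern. ∎

*Proof of Theorem 2 for full patterns.* Take $(\lambda_1,\lambda_2,\lambda_3)=(1,4,R)$, and now put $\rho=m_2/m_1$. We use two symmetries. A common positive scaling of the $m_i$ only rescales the moves. String duality [6], $m_i\mapsto-\lambda_i/m_i$, exchanges $M$ with $L$, $Z$ with $S$, rising with falling, and $\rho$ with $4/\rho$.

*Slow steps.* The points of $X_1\cup X_2$, called slow events, cut the line into gaps. We assign a target value $\rho^*$ to each gap. If $m_1,m_2$ are to have opposite signs there, $\rho^*=-2$. Otherwise $\rho^*$ depends on the two ends of the gap:

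| both rising | $\rho^*$ | both falling | $\rho^*$ |
|---|---|---|---|
| $Z_1\dots S_2$ | $1/2$ | $S_1\dots Z_2$ | $8$ |
| $Z_2\dots S_2$ | $2$ | $S_2\dots Z_2$ | $2$ |
| $Z_2\dots S_1$ | $8$ | $S_2\dots Z_1$ | $1/2$ |
| $Z_2\dots$ end | $4$ | start $\dots Z_2$ | $4$ |

Interlacing excludes all other cases. Call a state with the correct signs *good* if $\frac23\le\rho/\rho^*\le\frac32$.

From a good state, a single move produces the next slow event, namely $M$ for an $S$ and $L$ for a $Z$. This is clear for opposite signs. If both rise, $M$ gives $S_2$ first exactly when $\rho<4$. If both fall, $L$ gives $Z_2$ first exactly when $\rho>1$.

The move can be stopped at any good ratio of the next gap. Indeed, after $Z_i$ the move $L$ sweeps $\rho$ through $(-\infty,0)$ if the other solution falls. Otherwise it sweeps through $(0,1)$ for $i=1$ and through $(1,\infty)$ for $i=2$. The case of $S_i$ is dual. We call such a move a *step*, and stop at $\rho^*$ unless stated otherwise.

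*One cell of $X_3$.* By interlacing, the first and last cells of $X_3$ contain no slow event. The first is produced by $M_1L_{1/R}$, which leaves $\rho=4+O(1/R)$.

For an interior cell we may assume by duality that it is rising, so $m_3$ has to go from $-\infty$ to $0$. No $Z_i$ is followed by $S_i$ inside this cell. Hence its slow events have one of two forms:

* (i) all $S$ precede all $Z$;
* (ii) $(S_i)\,Z_i\,S_j\,(Z_j)$ with $\{i,j\}=\{1,2\}$, where the bracketed events may be absent.

If there are slow events, begin with $L_\delta$, which gives $m_3=-1/\delta$. For fixed $R$ and small $\delta$, this barely changes the slow state and keeps $m_3$ negative during the moves $M$ that come next. Moves $L$ always keep $m_3$ negative.

In case (i), perform the steps in turn. In case (ii), perform the step $S_i$ if present, so that $m_i>0>m_j$. Choose $\delta$ so small that $m_3$ would stay negative if $M$ were continued until $m_j=0$. Then proceed as follows.

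1. Apply $M$ until $m_j=-\eta$.
2. Apply $L_{2/m_i}$, which produces $Z_i$. Now $-\eta<m_j<0$, while $m_i$ and $m_3$ have negative limits as $\eta\to0$.
3. Apply $M_\eta$. For small $\eta$ this produces only $S_j$, and leaves $m_j=O(\eta)$.
4. Apply $L$ until $\rho=-2$, and then perform the step $Z_j$ if present.

To close the cell, scale so that $|m_1|=1$ and apply $L_{R^{-1/2}}$. Now $-R^{1/2}\le m_3<0$, so a move $M_t$ with $t\le R^{-1/2}$ brings $m_3$ to $0$. These closing moves cause no slow event and change $\rho$ by a factor $1+O(R^{-1/2})$, with an absolute constant. If $R$ is a large multiple of $|X_3|^2$, the accumulated factor in any gap lies between $1/1.1$ and $1.1$. So every step starts from a good state.

*The last cell.* Scale so that $m_1=-1$ and apply $L_{1/(R-1)}$. This gives $m_3=Rm_1$. If also $\rho=4$, one move $M$ takes all three values to $0$ simultaneously.

To arrange $\rho=4$, note that the last slow event leaves both slow solutions rising. It is therefore produced by a step. Stop that step at a variable ratio in $[3,5]$. The final $\rho$ depends continuously on this ratio and differs from it by a factor of at most $1.1$. So it equals $4$ for some choice, and the chain solves the pattern. ∎

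## 5 No Complete Criterion of Bounded Size

One might hope to complete the interlacing theorems by adding finitely many rules like those of Corollary 1. For order types of planar point sets, Bokowski and Sturmfels [12] showed that no finite list of obstructions exists. The following theorem is the analogous statement for eigenfunctions.

**Theorem 3 (arbitrarily large obstructions).** *For every $k$ there is a non-realizable nodal pattern such that any $k$ of its sets form a realizable pattern.*

We need a way to join pieces of chains without restricting the eigenvalues.

**Lemma 5 (a universal connecting word).** *For any $\lambda_1<\dots<\lambda_n$, any state in $\mathbb R^n$ can be carried to any other by a chain that begins with an $M$ and has the nodal word*
$$\Omega=(n\cdots2)(n\cdots3)\cdots(n).$$

*Proof of Lemma 5.* Fix the initial state. We prove the following by induction on $j$. Given a compact set of targets $a\in\mathbb R^j$ and numbers $\varepsilon,H>0$, there are chains whose word consists of the first $j-1$ factors of $\Omega$, and whose final state depends continuously on $a$ and satisfies
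$$|m_i-a_i|<\varepsilon\quad(i\le j),\qquad H<m_{j+1}<\dots<m_n .$$
For $j=1$, use a large $M$ followed by a $Q$.

For targets in $\mathbb R^{j+1}$, fix $t$ large, so that in particular $d_i=a_i-a_{j+1}+(\lambda_{j+1}-\lambda_i)t>0$ for $i\le j$. Apply the hypothesis to the targets $-1/d_i$, with a sufficiently small error and a sufficiently large lower bound. Then $T_0$ produces the factor $n\cdots(j+1)$. It leaves $m_i$ arbitrarily close to $d_i$ for $i\le j$, and to $0$ for $i>j$. After $M_tQ_{a_{j+1}-\lambda_{j+1}t}$, these values are arbitrarily close to $a_i$ and to $a_{j+1}+(\lambda_i-\lambda_{j+1})t$, respectively. This completes the induction.

For $j=n$, let $\Phi(a)$ be the final state, with $\varepsilon=1$ on the cube $|a-a^*|_\infty\le1$. By Brouwer's theorem, $a\mapsto a^*+a-\Phi(a)$ has a fixed point. There $\Phi(a)=a^*$. ∎

*Proof of Theorem 3.* We construct words that bound a range of eigenvalues from above, and words that force too many gaps into this range.

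*Step 1: upper bounds.* For $\lambda=1$, the pair $M_1L_4$ returns $m=-\frac12$ to itself through one zero. Four suitably ordered initial values near $-\frac12$ therefore give the word $(2413)^4$ under $(M_1L_4)^4$. By continuity there is a $\beta>1$ for which this persists with the parameters $\beta^{-1},1,\beta,\beta^2$. Fix this $\beta$.

For large $N$, take a letter $e$ with parameter $0$ and letters $a_j$ with parameters $\beta^j$, where $0\le j\le N+1$. For $1\le j\le N-1$, consider the chain $\mathcal U_j=(M_{\beta^{-j}}L_4)^4$. Start $a_{j-1},\dots,a_{j+2}$ as above and the other $a_i$ anywhere. Start $e$ at $0$, where it stays. After a small change of the initial values of the $a_i$, all their zeros are distinct and interior to pieces $L$.

Mark these zeros and the ends of all pieces. Over all $j$, this gives $O(N^2)$ points. Consider the solution that starts $\mathcal U_j$ with $g=1$, $z=0$. Its value at a marked point is a nonzero polynomial in $\lambda$ of degree at most four. Hence $(\beta^{N-1},\beta^N)$ contains an interval $\Gamma$ free of all these roots, whose length is at least a constant times $\beta^N/N^2$. Fix $N\ge3$ with $|\Gamma|>3\beta(k+1)$.

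Add $n=16^N+1$ letters $b_1<\dots<b_n$ with parameters in $\Gamma$, each started at $m=0$. As the parameter runs through $\Gamma$, each zero stays between the same two marked points and moves strictly to the left. There is at most one zero per piece. So $\mathcal U_j$ has a word $U_j$ in all the letters that does not depend on the parameters chosen for the $b_i$.

*Step 2: lower bounds.* For $1\le j<n$ put
$$P_j=a_0\,a_2\cdots a_{N-1}\,b_1\cdots b_j,\qquad P_j'=b_{j+1}\cdots b_n\,a_N\,a_{N+1},$$
$$D_j=a_1\,e\,P_j\,P_j'\;\;P_j'\,a_1\,e\,P_j .$$
With $\Omega$ formed from all the letters, our pattern has the word
$$\Omega\,U_1\,\Omega\cdots U_{N-1}\,\Omega\,D_1\,\Omega\cdots D_{n-1}\,\Omega .$$

*Step 3: the pattern is not realizable.* In a realization, let $\mu$ denote the eigenvalue of a letter minus that of $e$. By Corollary 1, $U_j$ gives $\mu(a_{j+1})<16\mu(a_j)$. The word $D_j$, restricted to $e,a_1,b_j,b_{j+1}$, contains $e\,b_j\,b_{j+1}\,b_{j+1}\,a_1\,e$. So it gives $\mu(b_{j+1})>\mu(b_j)+\mu(a_1)$. Together these yield the contradiction
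$$16^N\mu(a_1)<\mu(b_n)<\mu(a_N)<16^{N-1}\mu(a_1).$$

*Step 4: small subpatterns are realizable.* Retain $e$, all $a_j$, and any $k$ of the $b_j$. Give the retained $b_j$ parameters in $\Gamma$ that are more than $3\beta$ away from each other and from the ends of $\Gamma$. Give the remaining $b_j$ any parameters in $\Gamma$ in the correct order.

To produce $D_j$ on the retained letters, take a small $\varepsilon>0$ and use the following states before and after a move $M_1$:

| | $a_1$ | $e$ | letters of $P_j$ | letters of $P'_j$ |
|---|---|---|---|---|
| before | $\beta$ | $0$ | $-(1+\varepsilon)\lambda$ | $3\beta-(1+\varepsilon)\lambda$ |
| after | $2\beta$ | $0$ | $-\varepsilon\lambda$ | $3\beta-\varepsilon\lambda$ |

On the retained letters, the decreasing orders of the two rows are the two halves of $D_j$. The first row $(m_i)$ is reached by $T_0Q_c$ from the positive state $(1/(c-m_i))$, with $c$ large. This produces the first half. After $M_1$, a move $T_{c'}$ with $c'$ below all values produces the second half.

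By Lemma 5 we can join these chains and the $\mathcal U_j$, starting and ending in the zero state. The result solves the retained pattern, which is realizable by Lemma 4. Any $k$ letters belong to such a retained family. ∎

## Summary

We have compared the interlacing theorem of [1], together with Sturm comparison, with the configurations that harmonics actually produce.

* For the zeros and stationary points of three harmonics, and for the zeros of four, these results cannot be improved. This remains true for smooth regular problems and under the natural conditions of [1].
* With one more harmonic, in either setting, further constraints appear. They depend only on the order of the points.
* No collection of rules on boundedly many harmonics characterizes the possible zeros.

We have treated patterns of distinct points only. For the consecutive harmonics number $1,\dots,n$, the smallest $n$ admitting an impossible interlacing order of zeros lies between 5 and 15. Its exact value remains open.

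## A Appendix

### A.1 Proof of Lemma 4

*Stability.* Rescale the chain to $[0,1]$ and write $m=\tan\theta$. The Prüfer angle satisfies
$$\theta'=\ell\sin^2\theta+(\lambda p-q)\cos^2\theta .$$
By Gronwall's inequality, $\theta$ depends continuously, in the uniform norm, on $\lambda$, on $\theta(0)$ and on $(p,\ell,q)\in L^1$.

If $g_i$ has $n_i$ zeros, then $\theta_i(0)=0$ and $\theta_i(1)=n_i\pi$. Moreover,
$$\partial_\lambda\theta(1)=\frac{\int_0^1pg^2}{g(1)^2+z(1)^2}>0,$$
because the chain begins with an $M$. By the intermediate value theorem, the boundary conditions can still be met, at a nearby $\lambda$, after a small change of the coefficients. The same holds if the boundary angles are changed by uniformly small continuous functions of $\lambda$.

The points of the pattern correspond to levels of $\theta_i$ in $\frac\pi2\mathbb Z$, each attained at a single point. The perturbed angles attain these levels only nearby. This proves the first assertion.

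*Regular realization.* Approximate the coefficients in $L^1$ by smooth ones with $p,\ell>0$, keeping $q=0$ for a full pattern. Each level in $\frac\pi2+\pi\mathbb Z$ is now crossed at most once. For $q=0$ and $\lambda>0$ the angle is strictly increasing. So the word is unchanged. If $q\not\equiv0$, divide by the positive Neumann ground state. This preserves all zeros and gives a regular SFA problem.

*Realization on $\mathbb R$.* Starting from this regular problem, attach $p=\varepsilon e^{-s^2/2}$ and $K=1/\varepsilon$ on $(-\infty,0]$, and the mirror image on $[1,\infty)$. Smooth the two junctions by an $L^1$-small change inside $[0,1]$.

On the left tail the equation is $g''-sg'+\nu g=0$ with $\nu=\varepsilon\lambda$. Its solution in $L^2(p)$ is the Hermite function $e^{s^2/4}D_\nu(-s)$, where $D_\nu$ is the parabolic cylinder function. This solution depends continuously on $\nu$, equals $1$ for $\nu=0$, and satisfies $z\to0$ at $-\infty$. For $0<\nu<1$ it is positive on $(-\infty,0]$, and then $z>0$ by (1).

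So the tails contain no zeros or stationary points. They change the boundary angles by amounts that tend to $0$ with $\varepsilon$, locally uniformly in $\lambda$. By stability, the word persists for small $\varepsilon$.

*Positions.* Finally, apply a smooth increasing change of variable that takes the finitely many points to their prescribed positions, transporting $p\,ds$ and $\ell\,ds$ as measures. On $\mathbb R$, choose it to be a translation near each end. Normalizing $p$ with $K$ fixed does not change the equation. ∎
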